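# FULL-SPACE DAMPING CAN MAKE A SUBSPACE LIMITED MEMORY QUASI-NEWTON ALGORITHM FAIL ON UNIFORMLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace limited memory algorithm of Ni and Yuan for bound constrained optimization replaces the step $s$ in the BFGS update by a combination of $s$ and $Hy$. When some variables are active, $H$ can be read as either the full or the reduced inverse Hessian approximation. We show that the choice matters. With the full matrix, for every memory size, the iterates converge to a nonstationary point of some uniformly convex function of three variables with Lipschitz Hessian. For memory one, the same happens on a nonempty open set of strictly convex quadratics in a suitable dimension. In these examples the set of inactive variables never changes, and the undamped algorithm converges. With the reduced matrix, we prove convergence on uniformly convex problems whenever this set is eventually constant, without assuming bounds on the matrices.

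## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega=\{x\in\Re^n:\ l\le x\le u\}, \tag{1.1}$$

where the bounds are finite and $f$ is twice continuously differentiable. We call $f$ uniformly convex if, for some $L\ge L_0>0$,

$$L_0I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x\in\Omega. \tag{1.2}$$

The algorithm of Ni and Yuan [9] moves the inactive variables with a principal submatrix of a limited memory BFGS matrix [10]. To keep this matrix positive definite, it applies Powell's damping [12] to the step. Theorem 3.2 of [9] shows that every accumulation point is a Kuhn-Tucker point if the eigenvalues of the submatrices stay in a fixed compact subinterval of $(0,\infty)$. A remark there asserts, without proof, that the update supplies the required bounds.

For undamped updates under (1.2), such bounds are classical [8]. A damped pair, however, depends on the current matrix, and through it on pairs that have already been discarded. Al-Baali, Grandinetti and Pisacane [1] prove convergence of a damped limited memory method on unconstrained uniformly convex problems. Wang, Ma, Goldfarb and Liu [13] avoid the feedback by damping with the initial matrix. Goldfarb, Ren and Bahamou [6] damp the step with the current matrix, but their analysis uses a second damping and a skipping rule. Failure of BFGS-type methods is known outside the smooth uniformly convex class [2, 4, 5]; for the DFP update see [7].

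Our question comes from a detail of [9]. Its damping formula multiplies the full gradient difference by a matrix that is afterwards identified with the reduced matrix. The dimensions agree if one uses either the full matrix or the reduced matrix padded with zeros. On a uniformly convex problem no damping is needed at all. Can either form of it do harm?

We show that the first form can. It causes convergence to a nonstationary point for every memory size (Theorem 4.2). For memory one it does so on an open set of strictly convex quadratic programs (Theorem 5.3). Both examples use the initial matrix $I$ and the projected search of [9], with any admissible parameter. The second form cannot fail on a uniformly convex problem if the inactive set is eventually constant (Theorem 3.1).

The reason for the difference is as follows. Suppose that the matrix is very large along a vector $\xi$, so that the step follows the inactive part of $\xi$. If no variable is active, convexity keeps the gradient difference $y$ from being orthogonal to $\xi$, and damping reduces the large eigenvalue. If a variable is active, $\xi^Ty$ can almost vanish. The full matrix then produces a nearly orthogonal pair, which enlarges the matrix when older pairs are discarded.

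Section 2 states the algorithm and Section 3 proves the convergence theorem. The two counterexamples are given in Sections 4 and 5.

## 2. Algorithm

Fix a memory size $m\ge1$, a constant $\mu\in(0,1/2)$ and a tolerance $0<\epsilon_b<\frac13\min_i(u_i-l_i)$. We write $g=\nabla f$, and $P_\Omega$ for the projection onto $\Omega$. Norms are Euclidean unless indicated, and $\|z\|_H^2=z^THz$.

**2.1. Direction and projected search.** The inactive set is

$$B(x)=\{i:\ l_i+\epsilon_b<x_i<u_i-\epsilon_b\}.$$

An index outside $B(x)$ belongs to $A_2(x)$ if $-g_i$ points strictly away from the nearby bound. Otherwise it belongs to $A_1(x)$ if $x_i$ equals that bound, and to $A_3(x)$ if it does not.

Let $H_k$ be the principal submatrix, with indices in $B=B(x_k)$, of a positive definite matrix $\bar H_k\in\Re^{n\times n}$. The direction at $x=x_k$ is

$$d_B=-H_kg_B,\qquad d_i=\begin{cases}0,&i\in A_1(x),\\-g_i,&i\in A_2(x),\\(P_\Omega[x-g]-x)_i,&i\in A_3(x).\end{cases} \tag{2.1}$$

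Put $\Gamma=-g^Td$ and $\phi(\alpha)=f(P_\Omega[x+\alpha d])$. The search starts with $\alpha=1$ and accepts the first trial satisfying

$$\phi(\alpha)\le\phi(0)-\mu\alpha\Gamma. \tag{2.2}$$

A rejected trial $\alpha$ is followed by

$$\max\left\{\frac{\alpha}{10},\ \frac{\alpha^2\Gamma}{2(\phi(\alpha)-\phi(0)+\alpha\Gamma)}\right\}. \tag{2.3}$$

This equals $\alpha/10$ if $\phi(\alpha)-\phi(0)\ge4\alpha\Gamma$, and it exceeds $\alpha/2$ if $\phi(\alpha)<\phi(0)$.

**2.2. The damped update.** For $\rho=1/p^Ty>0$, let

$$\mathcal U(H;p,y)=(I-\rho py^T)H(I-\rho yp^T)+\rho pp^T.$$

Let $H^{(t,k)}$ be obtained from $I$ by updating with $(p_t,y_t),\dots,(p_{k-1},y_{k-1})$ in this order, and set $\bar H_k=H^{(\max\{0,k-m\},k)}$. This is the update (2.24)-(2.26) of [9]. Here $s_k=x_{k+1}-x_k$, $y_k=g(x_{k+1})-g(x_k)$ and

$$p_k=\theta_ks_k+(1-\theta_k)W_ky_k,\qquad b_k=y_k^TW_ky_k.$$

With $\sigma=0.2$,

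$$\theta_k=\begin{cases}1,&\text{if }s_k^Ty_k\ge\sigma b_k,\\(1-\sigma)b_k/(b_k-s_k^Ty_k),&\text{otherwise.}\end{cases}$$

*Full damping* means $W_k=\bar H_k$. *Reduced damping* means that $W_k$ is $H_k$ padded with zeros.

**Algorithm 2.1.**

Step 0. Choose $x_0\in\Omega$. Set $\bar H_0=I$ and $k=0$.

Step 1. Compute $d_k$ by (2.1), and stop if it is zero.

Step 2. Find $\alpha_k$ by (2.2)-(2.3), and set $x_{k+1}=P_\Omega[x_k+\alpha_kd_k]$.

Step 3. Form $p_k$ and $\bar H_{k+1}$, increase $k$, and return to Step 1.

The matrices do not change if $s_k$ and $y_k$ are multiplied by the same nonzero number, so we may rescale pairs freely. In all cases $p_k^Ty_k=\max\{s_k^Ty_k,\sigma b_k\}$. If $0<s_k^Ty_k<\sigma b_k$, then

$$\sigma-s_k^Ty_k/b_k\le1-\theta_k\le\sigma. \tag{2.4}$$

The following lemma measures the effect of discarding a pair.

**Lemma 2.2.** *Let $\delta_t=\|y_t\|^2/p_t^Ty_t$. For $t<k$ we have $H^{(t+1,k)}\preceq(1+\delta_t)H^{(t,k)}$.*

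*Proof.* The inverse of $H^{(t,t+1)}$ is

$$I-\frac{p_tp_t^T}{\|p_t\|^2}+\frac{y_ty_t^T}{p_t^Ty_t}\preceq(1+\delta_t)I,$$

which settles the case $k=t+1$. The map $\mathcal U$ is order preserving in $H$, and $\mathcal U(\gamma H;p,y)\preceq\gamma\,\mathcal U(H;p,y)$ for $\gamma\ge1$. The result follows by induction. □

Under (1.2) we have $\delta_t\le\|y_t\|^2/s_t^Ty_t\le L$. Since $H^{(k,k)}=I$, it follows that

$$\bar H_k\succeq(1+L)^{-m}I \tag{2.5}$$

with either damping or with none. Without damping we also have

$$\|\mathcal U(H;s,y)\|\le(1+L/L_0)^2\|H\|+1/L_0.$$

Hence the undamped algorithm converges under (1.2), by the theorem of [9] quoted in Section 1.

## 3. Convergence analysis for reduced damping

We use a determinant argument in the tradition of [11] and [3].

**Theorem 3.1.** *Let Algorithm 2.1 with reduced damping generate an infinite sequence $\{x_k\}$. Assume that*

(i) *$f$ satisfies* (1.2);

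(ii) *$B(x_k)$ equals a fixed set $B$ for all large $k$.*

*Then $x_k$ converges to the solution of* (1.1).

*Proof.* Let $N$ be the complement of $B$. Subvectors are padded with zeros where necessary. By (2.1) and (2.5),

$$\Gamma_k\ge(1+L)^{-m}\|P_\Omega[x_k-g(x_k)]-x_k\|^2.$$

If $\liminf\Gamma_k=0$, the solution is an accumulation point. The conclusion then follows from (1.2) and the monotonicity of $f(x_k)$. Suppose therefore that $\Gamma_k$ is bounded away from zero. By (2.2), $\alpha_k\Gamma_k\to0$ and $\alpha_k\to0$. We take $k$ large and often omit it.

The vectors $d_N$ are bounded, so the projection does not alter their coordinates at any trial $\alpha\le10\alpha_k$. Together with (ii), this gives $s=\alpha_kd$. Then $L_0\|s\|^2/2\le\alpha_k\Gamma_k$, so $s\to0$. The preceding trial is at most $10\alpha_k$, and hence it too was unaffected by the projection. Its rejection implies $(1-\mu)\Gamma_k\le5L\alpha_k\|d\|^2$. Since $\Gamma_k\ge d_B^TH_k^{-1}d_B+\|d_N\|^2$, we obtain

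$$s_B^TH_k^{-1}s_B+\|s_N\|^2=o(\|s\|^2). \tag{3.1}$$

Thus $B\ne\emptyset$ and $\|H_k\|\to\infty$. By (2.5),

$$\det H_k\to\infty. \tag{3.2}$$

It follows from (1.2) and (3.1) that $s_B^Ty_B\ge L_0\|s\|^2/2$. Because $b_k\ge(s_B^Ty_B)^2/s_B^TH_k^{-1}s_B$, we have $\|s\|^2=o(b_k)$. Rescale the pairs so that $b_k=1/\sigma$. Then

$$s_k\to0,\quad y_k\to0,\quad p_k^Ty_k=1,\quad1-\theta_k\to\sigma,\quad(p_k)_N\to0,\quad\delta_k\to0.$$

Next we show that $\nu_k=\|(\bar H_k)_{NN}\|^{1/2}$ is bounded. Let $t=k-m\le j<k$. Lemma 2.2 gives

$$\|y_j\|_{H^{(t,j)}}\le(1+L)^{m/2}\|y_j\|_{\bar H_j}\le(1+L)^{m/2}(\sigma^{-1/2}+\nu_j\|y_j\|).$$

For a unit vector $z$ supported in $N$, the update formula gives

$$\|z\|_{H^{(t,j+1)}}\le\|z\|_{H^{(t,j)}}+\|(p_j)_N\|\,(1+\|y_j\|_{H^{(t,j)}}).$$

Summing over $j$, we find $\nu_k\le1+o(1)(1+\max_{t\le j<k}\nu_j)$. Hence $\nu_k$ is bounded.

Now let $z$ be supported in $B$, with $z_B=H_k^{-1/2}w$ and $\|w\|=1$. The vector $e=\sigma^{1/2}H_k^{1/2}y_B$ has unit length, and $H_k^{-1/2}p_B=\sigma^{1/2}e+o(1)$. By Lemma 2.2, $\bar H_{k+1}\preceq(1+\delta_{k-m})\,\mathcal U(\bar H_k;p,y)$. Therefore, uniformly in $w$,

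$$\begin{aligned}z^T\bar H_{k+1}z&\le(1+o(1))\Big[\big(\|z_B-(p^Tz)y_B\|_{H_k}+\nu_k\|y\|\,|p^Tz|\big)^2+(p^Tz)^2\Big]\\&=1-(1-\sigma)(e^Tw)^2+o(1).\end{aligned}$$

Consequently $\det H_{k+1}\le(\sigma+o(1))\det H_k$, which contradicts (3.2). □

The two rules coincide when all variables are inactive. The proof therefore also covers full damping if eventually no variable is active.

## 4. Nonconvergence for every memory size

From now on we use full damping. As is usual for such examples (see [4]), we prescribe the iterates and then interpolate. We first study the $2\times2$ matrices generated by pairs

$$s_k=(\psi_k/a,\,0)^T,\qquad y_k=(\psi_k,\,1)^T. \tag{4.1}$$

In this section the iterations are numbered from $-K$, so that $\bar H_{-K}=I$. Let $M_k=e_1^T\bar H_ke_1$ and $\Delta_k=\psi_k-\psi_{k-1}$. The lemma shows that $M_k$ can grow at an exactly prescribed rate even though the pairs converge.

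**Lemma 4.1.** *Let $\lambda$ be sufficiently large, depending only on $m$. Let $\omega\in[0.99,1]$ and $a\ge\lambda^{2m+2}$. There are $K\ge0$ and a positive nondecreasing sequence $\{\psi_k\}_{k\ge-K}$ such that $\Delta_k=O(\lambda^{-k})$ for $k\ge1$ and*

$$M_k=1+O(\lambda^{-1})\quad(k\le m),\qquad M_k=\omega\lambda^{2(k-m)}\quad(k>m). \tag{4.2}$$

*The implied constants depend only on $m$.*

*Proof.* We write $X\simeq Y$ for $X/Y=1+O(\lambda^{-1})$, and $X\asymp Y$ if $X/Y$ lies between positive constants depending only on $m$. Define

$$c_k=p_k^Ty_k,\qquad R_k=e_1^Tp_k/c_k,\qquad r_k=1-R_k\Delta_k.$$

The matrix $I-y_jp_j^T/c_j$ maps $(t,1)^T$ to $(t-\psi_j)(e_1-R_jy_j)$. Hence, for $k>-K$,

$$(t,1)\bar H_k(t,1)^T=S_k(t-\psi_{k-1})^2+c_{k-1}\big(1+R_{k-1}(t-\psi_{k-1})\big)^2.$$

To compute $S_k$, start with $S=(1-R_j\psi_j)^2+R_j^2$ for the oldest stored pair $j$. For each later stored pair $i$, make the replacement

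$$S\leftarrow r_i^2S+c_{i-1}(R_i-r_iR_{i-1})^2. \tag{4.3}$$

In particular,

$$M_k=S_k+c_{k-1}R_{k-1}^2,\qquad b_k=S_k\Delta_k^2+c_{k-1}(1+R_{k-1}\Delta_k)^2. \tag{4.4}$$

Let $\bar b=\sigma^{2m-2}\lambda^{-2m}$. Our choices will keep $\psi_k=O(\lambda^{-1})$ and $b_k\ge\bar b/6$. Every pair is then damped, $c_k=\sigma b_k$, and $1-\theta_k\simeq\sigma$ by (2.4). Also $R_k>0$ and

$$b_kR_k=\frac{1-\theta_k}{\sigma}\Big[S_k\Delta_k+c_{k-1}R_{k-1}(1+R_{k-1}\Delta_k)\Big]+\frac{\theta_k\psi_k}{\sigma a}. \tag{4.5}$$

*First phase.* Take $\psi_k=1/\lambda$ for $-K\le k\le0$. Then $b_k=(1+\lambda^{-2})\sigma^{k+K}$. Choose $K$ so that $\sigma^{m-1}b_0\in(\sigma\bar b,\bar b]$. We have $R_{-K}=O(\lambda^{-1})$, and (4.5) gives $R_k\le R_{k-1}+1/(\sigma\lambda ab_k)$. Summing this geometric series shows that $R_k=O(\lambda^{-1})$ for $k\le0$. By (4.3) and (4.4), $S_k\simeq M_k\simeq1$ for $-K<k\le1$.

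*Second phase.* For $k\ge1$ define

$$z_k=\sigma^{2m-2}\lambda^{-2k}(b_kR_k/\bar b)^2.$$

For $1\le k<m$, take $\Delta_k=\sigma^{1-m}\lambda^k\bar b$. Equations (4.3)-(4.5) give successively

$$b_k\simeq\sigma b_{k-1},\quad b_kR_k\simeq\Delta_k,\quad z_k\simeq1,\quad R_k\asymp\lambda^k,\quad r_k\simeq1,\quad S_{k+1}\simeq M_{k+1}\simeq1.$$

*Third phase.* Let $k\ge m$. Assume that $M_k$ satisfies (4.2), that $\bar b/6\le b_{k-1}\le1.1\bar b$, and that

$$b_j\asymp\bar b,\qquad r_j\simeq\sigma b_{j-1}/b_j,\qquad0.27\le z_j\le1.15 \tag{4.6}$$

for $1\le j<k$. These assumptions hold at $k=m$. They imply $R_{k-1}=O(\lambda^{k-1})$ and $S_k\simeq M_k$.

By (4.4), $b_k$ increases continuously with $\Delta_k\ge0$, starting from $c_{k-1}\le0.22\bar b$. Restrict $\Delta_k$ to the interval on which $\bar b/2\le b_k\le1.1\bar b$. On this interval,

$$\Delta_k\asymp\lambda^{-k},\qquad S_k\Delta_k^2\simeq b_k-\sigma b_{k-1},\qquad b_kR_k\simeq S_k\Delta_k.$$

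Hence $r_k\simeq\sigma b_{k-1}/b_k$ and

$$z_k\simeq\lambda^{2(m-k)}M_k\,\frac{b_k-\sigma b_{k-1}}{\bar b}.$$

The last fraction lies in $[0.28,1.1]$, so (4.6) holds for $j=k$. These estimates use only the numerical bounds in the induction hypothesis, so their constants do not grow with $k$.

The oldest pair in $\bar H_{k+1}$ has index $j=k+1-m\ge1$. In (4.3) and (4.4), the terms containing a factor $c_i$ contribute $O(\lambda^{2k-2m})=O(\lambda^{2j-2})$. Therefore

$$M_{k+1}\simeq R_j^2\prod_{i=j+1}^kr_i^2\simeq R_j^2\sigma^{2m-2}(b_j/b_k)^2=\lambda^{2j}z_j(\bar b/b_k)^2.$$

Thus $\lambda^{-2j}M_{k+1}$ exceeds $1$ when $b_k=\bar b/2$, and is below $0.99$ when $b_k=1.1\bar b$. Some intermediate $\Delta_k$ makes it equal to $\omega$. This completes the induction. □

**Theorem 4.2.** *For every $m\ge1$, $\mu\in(0,1/2)$ and $\epsilon_b>0$, there are a box $\Omega\subset\Re^3$, a uniformly convex $f$ with Lipschitz Hessian on $\Omega$, and a starting point with the following property. The iterates of Algorithm 2.1 with full damping converge, but for all $k$,*

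$$B(x_k)=\{1\},\qquad\|P_\Omega[x_k-g(x_k)]-x_k\|_\infty\ge1.$$

*In particular, the limit is not a Kuhn-Tucker point.*

*Proof.* Let $\chi=\min\{1.01,\frac32-\mu\}$, let $\lambda$ be a large power of ten, and put $\omega=(1+\lambda^{-1})/\chi$. For a positive integer $J$ define

$$a=10^J\chi,\qquad\alpha_k=10^{-J}\lambda^{-2\max\{0,k-m\}}.$$

The number $K$ in the proof of Lemma 4.1 does not depend on $a$. We may therefore take $J$ so large that the lemma applies and $\sum_{k\ge-K}\alpha_k<\epsilon_b$. For large $\lambda$, the numbers $\chi_k=a\alpha_kM_k$ satisfy

$$1<\chi_k<\min\{3/2,\,2-2\mu\},\qquad\chi_k=1+\lambda^{-1}\ \text{ for }k>m.$$

The intended iterates are $x_k=(t_k,0,\tau_k)^T$, where

$$t_{-K}>0,\qquad t_{k+1}=(1-\chi_k)t_k,\qquad\tau_k=\sum_{-K\le j<k}\alpha_j.$$

For $k>m$, both $E_k=a^2M_kt_k^2$ and $(\tau_\infty-\tau_k)/t_k^2$ are constant. The $t_k$ are distinct, so there is a smooth function $w$ with $w(t_k)=\tau_k$ for all $k$. It is obtained by correcting a parabola near finitely many points.

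Put $q_k=-a\sum_{j\ge k}(t_{j+1}-t_j)/\psi_j$. As $k\to\infty$ we have $\psi_\infty-\psi_k=O(|t_k|)$, and hence $q_k-at_k/\psi_\infty=O(t_k^2)$. Let $\varphi$ be smooth and supported in $[-\frac14,\frac14]$, with $\varphi(0)=1$. Define

$$q(t)=\frac{at}{\psi_\infty}+\sum_k\Big(q_k-\frac{at_k}{\psi_\infty}\Big)\varphi\Big(\frac{t-t_k}{|t_k|}\Big).$$

The summands have disjoint supports and uniformly bounded second derivatives. Thus $q$ has a Lipschitz derivative, and $q(t_k)=q_k$.

Let $\bar u=1+3\epsilon_b$. The Lipschitz constant of $q'$ is inversely proportional to $t_{-K}$. Take $t_{-K}$ so large that this constant is at most $a/(4\bar u)$ and that $(\chi_k-1)E_k\ge1$ for all $k$. Next choose $U>t_{-K}+2\epsilon_b$ with

$$\tfrac a2(U^2-t_{-K}^2)-1\ge4\sup_k(E_k+1). \tag{4.7}$$

On $\Omega=[-U,U]\times[0,\bar u]^2$, let

$$f(t,v,\tau)=\frac a2t^2+\int_t^{t+v}q(z)\,dz+C(v+v^2)-\tau+\frac\eta2(\tau-w(t))^2.$$

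For large $C$, we have $C+q_k>0$ for all $k$, and the Hessian in $(t,v)$ of the first three terms is at least $\frac a2I$. Then, for small $\eta>0$,

$$\nabla^2f\succeq\tfrac a4\,\mathrm{diag}(1,1,0)+\eta\,(-w',0,1)^T(-w',0,1)\quad\text{on }\Omega.$$

So $f$ is uniformly convex, and its Hessian is Lipschitz.

We verify the iterates by induction. We have $g(x_k)=(at_k,\,C+q_k,\,-1)^T$, and so $B=\{1\}$, $A_1=\{2\}$ and $A_2=\{3\}$. The third component of every $y_j$ is zero. The leading $2\times2$ block of $\bar H_k$ is therefore generated by the first two components of the pairs, which are multiples of (4.1). Hence

$$d_k=(-aM_kt_k,\,0,\,1)^T,\qquad\Gamma_k=E_k+1.$$

For $\alpha\le1$, only the first coordinate can be altered by the projection. If it is altered, (4.7) gives $\phi(\alpha)-\phi(0)\ge4\alpha\Gamma_k$. If it is not, then

$$\phi(\alpha)-\phi(0)\ge\alpha\big[E_k(\tfrac12a\alpha M_k-1)-1\big],$$

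with equality at $\alpha=\alpha_k$. For $\alpha\ge10\alpha_k$, the right side is at least $\alpha[4E_k+5(\chi_k-1)E_k-1]\ge4\alpha\Gamma_k$. The trials are therefore $1,10^{-1},\dots,\alpha_k$. The last is accepted because $\chi_k<2-2\mu$.

Finally, $x_k\to(0,0,\tau_\infty)^T$, and the third component of $P_\Omega[x_k-g(x_k)]-x_k$ is always $1$. □

## 5. Nonconvergence on quadratic programs

We now show that, for $m=1$, the failure occurs for quadratics and survives perturbation. Scale the stored pair so that $\|y\|=1$, and write $p=c(y+\xi)$ with $\xi^Ty=0$. Then

$$\bar H=I-yy^T+\xi\xi^T+c(y+\xi)(y+\xi)^T. \tag{5.1}$$

In this section, subscripts $1$ and $2$ denote components, and $+$ denotes the next iteration.

**5.1. An invariant region.** The map

$$F(T,C)=\Big(\frac{T^2}{T^2+C},\ \sigma(T^2+C)\Big)$$

fixes $(0.8,0.16)$. Its Jacobian there has trace $0.6$ and determinant $0.4$, so both eigenvalues have modulus $\sqrt{0.4}$. We can therefore fix a closed solid ellipse $\mathcal E\subset[0.7,0.9]\times[0.1,0.2]$, centered at this point, which $F$ maps into its own interior.

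For a small $\kappa>0$, define the following vectors, padded with zeros when $n>3$:

$$q^1=(\kappa^2,1,-\kappa^2)^T,\qquad q^2=(1,2\kappa^{-2},\kappa-1)^T,\qquad\bar\xi=(1,0,1)^T.$$

Note that $\bar\xi^Tq^1=0$ and $\bar\xi^Tq^2=\kappa$.

Let $f$ be a strictly convex quadratic with Hessian $aG$, where $a>0$. Let $P$ be the projector onto the first two coordinates, and put $v=Pg/a$. For a vector $w$ with $w_1\ne0$, let $Y(w)$ be the unit vector along $G(e_1+(w_2/w_1)e_2)$. Define

$$T=-\xi^TY(\xi)/\kappa,\qquad C=c/\kappa^2,$$

and let $\mathcal D$ be the largest of the numbers

$$\|Ge_1-q^1\|,\quad\|Ge_2-q^2\|,\quad\frac1a,\quad\frac1{|\xi_1|},\quad\Big\|\frac\xi{\xi_1}-\bar\xi\Big\|,\quad\Big\|y-\frac{q^1}{\|q^1\|}\Big\|,\quad\|v-e_2\|.$$

Call an iteration *regular* if $B=\{1,2\}$, all other indices are in $A_1$, and the step is $\chi$ times the exact minimizing step along $d$, for some $\chi\in[1,2-2\mu]$.

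**Lemma 5.1.** *For every sufficiently small $\kappa$ there is $\varepsilon_0>0$, depending only on $\kappa$ and $\mu$, with the following property. Suppose that at some iteration $\mathcal D\le\varepsilon_0$ and*

$$(T,C)\in\mathcal E,\qquad\xi^Tv\le-1/2. \tag{5.2}$$

*Then, as long as the iterations are regular, (5.2) is preserved, $|\xi_1|$ at least doubles at each step, and the unscaled steps satisfy $\sum\|Gs_k\|\le1/2$.*

*Proof.* First consider one regular iteration satisfying (5.2) and $\mathcal D\le\varepsilon$. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity tending uniformly to zero with $\varepsilon$, for fixed $\kappa$. We choose $\kappa$ first and $\varepsilon$ afterwards.

For bounded vectors $w$ and $w'$,

$$\frac{\xi_2+w_2}{\xi_1+w_1}-\frac{\xi_2+w'_2}{\xi_1+w'_1}=\frac{w_2-w'_2+o(1)}{\xi_1}.$$

The derivative of $\bar\xi^T(q^1+tq^2)/\|q^1+tq^2\|$ at $t=0$ is $\kappa/\|q^1\|$. Hence, if $w''$ is also bounded, the mean value theorem gives

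$$(\xi+w'')^T\big[Y(\xi+w)-Y(\xi+w')\big]=\kappa(w_2-w'_2)/\|q^1\|+o(1). \tag{5.3}$$

*The direction.* Let $\zeta=\xi^Tv\le-1/2$. By (5.1),

$$\bar Hv=h\xi+c(\zeta+y^Tv)y+(I-yy^T)v,\qquad h=\zeta+c(\zeta+y^Tv)=\zeta(1+O(\kappa^2)).$$

Since $(I-yy^T)v=O(\kappa^2)$, we have $\bar Hv=h(\xi+w')$ with $w'=O(\kappa^2)$. The step is parallel to $D=P(\xi+w')$:

$$s=-\chi\frac{D^Tv}{D^TGD}D,\qquad v_+=v+PGs.$$

As $D^Tv=\zeta+O(\kappa^2)<0$, it follows that

$$D^Tv_+=(1-\chi)D^Tv\ge0. \tag{5.4}$$

Moreover $\gamma=|D^Tv|/|D_1|=o(1)$, so $v_+=e_2+o(1)$.

*The update.* Scale the new pair so that $y_+=Y(\xi+w')$. Then $y_+=y+o(1)$, and the scaled step is $o(1)$ because $1/a\le\varepsilon$. By (5.3),

$$t:=\xi^Ty_+=-\kappa T+O(\kappa^3).$$

From (5.1),

$$b=t^2+c(1+t)^2+o(1)=\kappa^2(T^2+C+O(\kappa)).$$

The pair is therefore damped, and $C_+=\sigma(T^2+C)+O(\kappa)$. Taking the component of $p_+/c_+$ orthogonal to $y_+$, and using (2.4), we find

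$$\xi_+=\lambda(\xi+w),\qquad w=-ty_++o(1),\qquad\lambda=\frac{t+c(1+t)}b+o(1).$$

Hence $\lambda t=T^2/(T^2+C)+O(\kappa)\ge0.7+O(\kappa)$. For small $\kappa$ this gives $\lambda<-3$, so $|\xi_1|$ at least doubles. Since $\xi_+^Ty_+=0$, equation (5.3) yields

$$-\kappa T_+=\lambda(\xi+w)^T\big[Y(\xi+w)-Y(\xi+w')\big]=-\kappa\lambda t\,(1+O(\kappa)).$$

Thus $(T_+,C_+)=F(T,C)+O(\kappa)$, which lies in $\mathcal E$. By (5.4) and $\lambda<0$,

$$\xi_+^Tv_+=\lambda\big(D^Tv_++(w-w')^Tv_+\big)\le-\lambda t+O(\kappa)\le-1/2.$$

So (5.2) is preserved.

*The accumulated change.* It remains to keep $\mathcal D\le\varepsilon$. There is a constant $Q$, depending only on $\kappa$, such that

$$\|Gs\|\le Q\gamma,\qquad\gamma_+\le(1-2\mu)\gamma+Q/|\xi_1|,$$

and $\xi/\xi_1$ changes by at most $Q/|\xi_1|$ in one step. Also

$$\big\|y_+-q^1/\|q^1\|\big\|\le Q\big(\varepsilon_0+\|\xi/\xi_1-\bar\xi\|+1/|\xi_1|\big).$$

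Initially $\gamma\le Q\varepsilon_0$, and the doubling gives $\sum1/|\xi_1|\le2\varepsilon_0$. Suppose that $\mathcal D\le\varepsilon$ has held so far. Summation then bounds both $\sum\|Gs_k\|$ and the next value of $\mathcal D$ by $Q'\varepsilon_0$, where $Q'$ depends only on $\kappa$ and $\mu$. A sufficiently small $\varepsilon_0$ closes the induction. □

**5.2. Reaching the region from the identity matrix.** We first consider the limiting update in which the step is negligible compared with $Hy$.

**Lemma 5.2.** *Let $0<\bar c\le0.01$. There are arbitrarily large numbers $\varrho$ with the following property. For all orthogonal $y,\xi\in\Re^3$ with $\|y\|=1$ and $\|\xi\|=\varrho$, there are unit vectors $y^1,\dots,y^J\in\Re^3$ such that the recursion*

$$H\leftarrow\mathcal U(I;\sigma Hy^j,y^j),\qquad j=1,\dots,J, \tag{5.5}$$

*started at $H=I$, ends with the pair $(\bar c(y+\xi),y)$.*

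*Proof.* Repeating one unit vector $j$ times gives $c=\sigma^j$ and $\xi=0$. We may thus assume that $c\le\bar c$. For the current pair, write $\xi=\varrho e$, where $\varrho\ge0$ and $e$ is a unit vector orthogonal to $y$. For $y_+=y\cos\vartheta+e\sin\vartheta$, formula (5.1) gives

$$b=(1+\varrho^2)\sin^2\vartheta+c(\cos\vartheta+\varrho\sin\vartheta)^2.$$

Choose $\vartheta\in(0,\pi/2)$ so that $b=5\bar c$. Then $c_+=\bar c$. Since $\varrho\sin\vartheta\le\sqrt{0.05}$, the second term is at most $2\bar c$, and so the first is at least $3\bar c$. Now $y_++\xi_+=Hy_+/b$ and $e^THy_+\ge(1+\varrho^2)\sin\vartheta$. Therefore

$$1+\|\xi_+\|^2\ge\frac{3\bar c}{25\bar c^2}(1+\varrho^2)\ge12(1+\varrho^2).$$

Repetition makes $\|\xi\|$ arbitrarily large. An orthogonal transformation of the whole sequence gives the prescribed orientation. □

**Theorem 5.3.** *Let $m=1$, $\mu\in(0,1/2)$ and $\epsilon_b>0$. There are a dimension $n$, a box $\Omega\subset\Re^n$, a point $x_0\in\Omega$ and a nonempty open set of strictly convex quadratics with the following property. For each of them, Algorithm 2.1 with full damping has $B(x_k)=\{1,2\}$ for all $k$, $\|H_k\|\to\infty$, and $x_k$ converges to a point that is not a Kuhn-Tucker point.*

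*Proof.* Fix a small $\kappa$ as in Lemma 5.1. For large $R$ put

$$\xi=(R,\,0,\,R+0.8/\kappa)^T,\qquad c=0.16\kappa^2,\qquad\bar g=(-1/R,\,1,\,1)^T.$$

Let $y$ be the unit vector orthogonal to $\xi$ that is closest to $q^1$. Let $G^0$ be a positive definite $3\times3$ matrix whose first two columns are $q^1$ and $q^2$. It exists because the leading $2\times2$ block is positive definite and the last diagonal entry is free.

With $G=G^0$ and $v=P\bar g$, we have $\xi^Tv=-1$, and $(T,C)=(0.8/\|q^1\|,\,0.16)$ is interior to $\mathcal E$. Fix $R$ so that Lemma 5.2 provides vectors $y^1,\dots,y^J$ leading to this pair, and so that all terms of $\mathcal D$ except $1/a$ are below $\varepsilon_0/2$.

We realize (5.5) with $J$ auxiliary variables. Write $x=(w,z)\in\Re^3\times\Re^J$, let $\bar u=4\epsilon_b$, and take

$$\Omega=[-U,U]^2\times[0,\bar u]^{J+1},\qquad x_0=0.$$

Let $E=(G^0)^{-1}(y^1,\dots,y^J)$. For small $\eta>0$, define the strictly convex quadratic

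$$f=\eta^{-2}\Big[\bar g^Tw+\tfrac12(w+\eta Ez)^TG^0(w+\eta Ez)\Big]+\tfrac12\|z\|^2-\sum_{j=1}^J\eta^{j-J-4}z_j.$$

The number $U$ is chosen below, independently of $\eta$. In the following estimates, constants may depend on everything except $\eta$. The estimates are unaffected if the coefficients of $f$ are perturbed by less than $\eta$ while strict convexity is preserved. This gives the required open set.

*The first $J$ iterations.* We claim that before the $j$th iteration,

- $w=O(\eta^2)$ and $w_3=0$;
- $z_i=\bar u$ for $i<j$, and $z_i=O(\eta)$ for $i\ge j$;
- $\bar H\to\mathrm{diag}(H,I)$ as $\eta\to0$, where $H$ results from $j-1$ steps of (5.5).

This holds for $j=1$. Assume it for some $j\le J$. Then

$$\nabla_wf=\eta^{-2}(\bar g+O(\eta)),\qquad\partial f/\partial z_i=-\eta^{i-J-4}+O(1).$$

Thus $B=\{1,2\}$, the variables $z_j,\dots,z_J$ are in $A_2$, and the others are in $A_1$. Let $t$ be the steplength at which $z_j$ reaches $\bar u$. Then

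$$t=\bar u\,\eta^{J+4-j}(1+O(\eta))<1,\qquad\Gamma=\eta^{2(j-J-4)}(1+O(\eta)).$$

The linear part of $\phi(\alpha)-\phi(0)$ is $-\Gamma[\min\{\alpha,t\}+O(\eta\alpha)]$. The quadratic part is nonnegative, and it is $O(1)$ for $\alpha\le10t$.

It follows from (2.2) that an accepted trial is at most $2t/\mu$. A rejected trial in $[t,10t]$ has $\phi(\alpha)-\phi(0)=-\Gamma t(1+O(\eta))<0$, and it exceeds $2t$ because $\mu<1/2$. By (2.3), its successor exceeds $t$. The successor of a trial above $10t$ also exceeds $t$. The accepted trial therefore lies in $[t,2t/\mu]$.

Consequently $z_j$ reaches $\bar u$, $s_z=\bar ue_j+O(\eta)$ and $s_w=O(\eta^2)$. The gradient difference is $\eta^{-1}[\bar u(y^j,0)+O(\eta)]$. After normalization it tends to $(y^j,0)$, while the step tends to zero. By (2.4), the update tends to (5.5), which proves the claim for $j+1$.

Hence, for small $\eta$, the hypotheses of Lemma 5.1 hold after $J$ iterations, with $a=\eta^{-2}$.

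*The remaining iterations.* We show by induction that they are regular. By Lemma 5.1, $g/a$ has changed by at most $1/2$ in norm since iteration $J$. Hence $w_3$ and all $z_j$ are still in $A_1$.

On the face defined by these variables, $f/a$ tends, up to an additive constant, to a fixed strictly convex quadratic as $\eta\to0$. Its sublevel set at $x_J$ therefore lies in a disc about the origin whose radius $r$ is independent of $\eta$. Take $U=21r+2\epsilon_b$, so that $B=\{1,2\}$ throughout this disc.

Let $\alpha^*$ be the exact minimizing steplength. By Lemma 2.2, $\bar H\succeq\frac c{1+c}I$, where $c\ge0.1\kappa^2$. Hence $\alpha^*=O(1/a)<1$. Also $\alpha^*\|d\|\le2r$.

A trial point that is altered by the projection lies outside the disc, so it is rejected, and it has $\alpha\ge10\alpha^*$. Any other rejected trial is followed by $\max\{\alpha/10,\alpha^*\}$. Thus all trials are at least $\alpha^*$. The accepted one is unaffected by the projection, and (2.2) bounds it by $(2-2\mu)\alpha^*$. The iteration is regular.

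Lemma 5.1 now applies forever. The steps are summable, and $\|H_k\|\ge\xi_1^2\to\infty$. At the limit, $w_2$ is strictly between its bounds and $\partial f/\partial w_2\ge0.4a>0$. So the limit is not a Kuhn-Tucker point. □

The results concern exact arithmetic, and we have not tried to make the dimension in Theorem 5.3 small. We do not know whether that theorem extends to $m\ge2$, or whether assumption (ii) can be removed from Theorem 3.1. The alternative update (2.27) of [9] is not treated here.
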